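# Beyond the Receding Horizon: The Joint Spectral Radius and the Value of Lookahead in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller operates a known finite Markov decision process whose rewards vary arbitrarily in $[0,1]$, and it sees the rewards $k$ steps ahead. For every communicating transition kernel, we determine the exponential decay rate of its minimax long-run regret per step $\mathcal R_k$. This rate is the joint spectral radius $\rho$ of the policy matrices on a $d$-dimensional space of directions that can affect action preferences. The regret is eventually zero if $\rho=0$, is $\rho^{k+o(k)}$ if $0<\rho<1$, and is $\Theta(1/k)$ if $\rho=1$.

For almost every kernel with at least two states and two actions, $\rho$ is the undiscounted form of the restricted joint spectral radius that Lee used to bound policy identification in Q-value iteration. For these kernels, receding-horizon value iteration with zero terminal value has regret $\Theta(\rho^k)$, and it is not order-optimal: a deterministic controller achieves $O(\rho^k(\log k/k)^{1/d})$. Examples show that the power $1/d$ is best possible for every $d$, and that the logarithm is needed for $d=1$. The results are information-theoretic, and the improved controller is not claimed to be computationally efficient.

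## 1 Introduction

Value iteration often finds the right action long before it finds the right value. Lee [1] explains this by viewing Q-value iteration (Q-VI) as a switching system and removing the all-ones direction, which does not affect action preferences. The remaining error decays at any rate above a restricted joint spectral radius (JSR) $\bar\rho\le\gamma$. Moreover, $\bar\rho<\gamma$ exactly when all sufficiently long products of policy matrices are scrambling. These are upper bounds for one algorithm. They leave open whether $\bar\rho$ measures an intrinsic difficulty of decision making.

We study this question in the setting where the depth of value iteration is limited by information. The rewards change over time, and only the next $k$ of them can be forecast. The standard response is receding-horizon control, also called model predictive control: run Q-VI through the forecast and act greedily. How much must any controller lose against one that knows all future rewards, and does the receding horizon attain this limit?

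The first result is that a projected JSR is the exact exponent, kernel by kernel. One must remove all directions that never influence an action comparison. For almost every kernel, these are just the constant vectors. We write $\rho$ for the JSR on the remaining space and $d$ for its dimension. For a communicating kernel, the minimax regret is eventually zero, exponential with base $\rho$, or of order $1/k$. In the aperiodic case, the scrambling condition of [1] is therefore necessary and sufficient for any controller to achieve regret $o(1/k)$.

The second result is that the receding horizon can almost always be beaten. For almost every kernel with $n\ge2$ states and at least two actions,
$$
c\,\frac{\rho^k}{k}\le\mathcal R_k\le C\rho^k\Big(\frac{\log k}{k}\Big)^{1/(n-1)},
\qquad
\mathcal R_k^{\rm RH}=\Theta(\rho^k),
$$
where $\mathcal R_k^{\rm RH}$ is the regret of the receding horizon with zero terminal value. The reason is that a controller errs only when two actions are nearly tied. A near-tie at a later time is a very accurate linear measurement of the unknown value function. An adversary who creates many difficult decisions thus reveals information about the rewards beyond the forecast.

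The third result shows that the power $1/d$ in our general bound is sharp. It reflects a time–space tradeoff: the Bellman recursion can simulate a machine that reverses a sequence of bits using $d$ registers.

## 2 Related work

The closest work is [1]. We use its representation of Bellman differences by stochastic policies, which builds on [3]. The restricted JSR also bounds the convergence of deflated Q-VI [2]. These papers treat stationary rewards. Our converse results use time-varying rewards, and they do not assert that the JSR is attained by Q-VI on a fixed reward function.

Ergodicity coefficients have long been used to bound forecast horizons and rolling-horizon errors in nonhomogeneous Markov decision processes (MDPs) [4, 5]. Zhang, Nakahira and Qu [6] prove that the regret of predictive control decays exponentially in the lookahead under a multistage contraction assumption. They also allow changing kernels and forecast errors, which we do not. For a fixed kernel and exact forecasts, we identify the optimal exponent, determine when exponential decay is possible, and improve on the receding horizon itself.

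Exponential benefits of prediction are known in linear control [7, 8]. Lower bounds over problem classes are known in online convex optimization with switching costs [9]. Planning in fixed blocks, which gives our $1/k$ upper bound, is a standard device; see [10]. Competitive ratios for lookahead with stochastic rewards are studied in [11].

Several tools come from other areas. The improved controller uses the halving algorithm [14], with delayed feedback handled by interleaving as in [15]. The examples combine bit extraction by piecewise linear networks [16] with checkpointing from reverse-mode differentiation [17]. One lower bound uses reward shaping [18]. The main new ingredient is the compression statement in Lemma 3.

## 3 Preliminaries

### 3.1 Notations

The Euclidean norm and its operator norm are written $\|\cdot\|$. The oscillation of a vector on a set of coordinates is its maximum minus its minimum there. The volume of the parallelepiped spanned by $x_1,\dots,x_i$ is $\|x_1\wedge\dots\wedge x_i\|$, and the empty volume is $1$. Positive constants $c,C$, and those in asymptotic notation, depend only on the kernel unless stated otherwise.

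### 3.2 Markov decision process

The state set $\mathcal S$ has $n$ elements, and the action set $\mathcal A$ is finite. The row vector $p_{sa}=P(\cdot\mid s,a)$ is known and does not depend on time. A deterministic or stochastic policy $\pi$ has state transition matrix $P_\pi$. We write $\bar P$ for the matrix of the uniformly random policy.

The kernel is *communicating* if $\bar P$ is irreducible. Its period and cyclic classes are then those of $\bar P$. It is *positive* if $p_{\min}:=\min P(s'\mid s,a)>0$.

For a horizon $T$, a reward sequence $r$ consists of functions $r_t:\mathcal S\times\mathcal A\to[0,1]$, with $r_t=0$ for $t\ge T$. It is fixed before play. Put $V_t=0$ for $t\ge T$, and define
$$
Q_t(s,a)=r_t(s,a)+p_{sa}V_{t+1},\qquad V_t(s)=\max_aQ_t(s,a),\qquad \Delta_t(s,a)=V_t(s)-Q_t(s,a).
$$
We call $\Delta_t$ the *gap*. The greedy policy under a fixed tie-breaking rule is $\pi_t$. Primes denote the same objects for another sequence $r'$.

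### 3.3 Lookahead and receding-horizon Q-VI

A *$k$-lookahead controller* chooses $a_t$, possibly at random, from $T$, the history of play, and $r_0,\dots,r_{t+k}$. By telescoping, its regret is
$$
V_0(s_0)-\mathbb E\sum_{t<T}r_t(s_t,a_t)=\mathbb E\sum_{t<T}\Delta_t(s_t,a_t).
$$
The minimax regret per step is
$$
\mathcal R_k=\limsup_{T\to\infty}\frac1T\ \inf_{\text{controller}}\ \sup_{r,s_0}\ \mathbb E\sum_{t<T}\Delta_t(s_t,a_t).
$$

At time $t$, the *receding-horizon controller* replaces all rewards after $t+k$ by zero and acts greedily. This amounts to $k+1$ Q-VI backups from zero. Its worst-case regret per step, defined in the same way, is $\mathcal R_k^{\rm RH}$.

Some connectivity assumption is needed for $\mathcal R_k\to0$. If the first action selects one of two absorbing states, then $\mathcal R_k\ge1/2$ for every $k$.

## 4 Switching system model of the forecast error

### 4.1 Definitions

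Let $D$ be the matrix whose rows are all the differences $p_{sa}-p_{sb}$. Define
$$
\mathcal N=\bigcap_{j=0}^{n-1}\ker(D\bar P^j),\qquad W=\mathcal N^\perp,\qquad d=\dim W.
$$
Thus $\mathcal N$ is the unobservable subspace of the pair $(D,\bar P)$. It contains $\mathbf 1$, and it is $\bar P$-invariant by the Cayley–Hamilton theorem. If $Dv=0$, then $P_\pi v=\bar Pv$ for every $\pi$. Hence every $P_\pi$ preserves $\mathcal N$.

Let $\Pi$ be the orthogonal projection onto $W$, and put $B_\pi=\Pi P_\pi|_W$. Then $\Pi P_\pi=B_\pi\Pi$ and $D\Pi=D$. Define
$$
\delta_k=\max_{\sigma_1,\dots,\sigma_k}\|B_{\sigma_1}\cdots B_{\sigma_k}\|,
\qquad
\rho=\lim_{k\to\infty}\delta_k^{1/k}\in[0,1],
$$
where the maximum is over deterministic policies. If $d=0$, both quantities are zero. By convexity, $\delta_k$ also bounds products of $k$ stochastic-policy matrices. Submultiplicativity gives $\delta_k\ge\rho^k$. We call the kernel *nondefective* if $\delta_k=O(\rho^k)$.

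We use three standard facts about finite families of $d\times d$ matrices [12, 13]:

- If $\rho=0$, then $\delta_k=0$ for $k\ge d$.
- If $\rho>0$, then $\delta_k\le C(k+1)^{d-1}\rho^k$.
- If $\rho>0$ and there is no common nontrivial invariant subspace, then $\delta_k=O(\rho^k)$.

### 4.2 Basic properties

Let $\bar\rho$ be the restricted JSR of [1] at discount factor $\gamma$. It is the JSR of the discounted state-action transition matrices modulo $\operatorname{span}(\mathbf 1)$.

**Lemma 1 (Projected family).**

1. There is $c_0>0$ such that, for all $w\in W$ and all deterministic policies $\sigma_1,\dots,\sigma_{n-1}$,
$$\max_{0\le j<n}\|DB_{\sigma_j}\cdots B_{\sigma_1}w\|_\infty\ge c_0\|w\|.$$
2. We have $\bar\rho=\gamma\max\{\rho,\rho_0\}$, where $\rho_0$ is the spectral radius of $\bar P$ on $\mathcal N/\operatorname{span}(\mathbf 1)$, taken as zero if this space is trivial.
3. If $n,|\mathcal A|\ge2$, then Lebesgue-almost every kernel is positive and nondefective, with $d=n-1$ and $0<\rho=\bar\rho/\gamma<1$.

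**Lemma 2 (Forecast error).**

1. If $r_u=r'_u$, then $V'_u-V_u=P_\mu(V'_{u+1}-V_{u+1})$ for some stochastic policy $\mu$.
2. For a communicating kernel, there is a constant $H$ that bounds both $\|\Pi V_t\|$ and the oscillation of $V_t$ on each cyclic class, for all $T,r,t$.
3. For a communicating kernel, if $r,r'$ agree at times $t,\dots,t+j$, then $\|\Delta_t-\Delta'_t\|_\infty\le3H\delta_j$.

*Proofs.* See Appendix A.

## 5 The exponent of lookahead

**Theorem 1 (Three regimes).** For every communicating kernel and all $k\ge1$,
$$
c\,\frac{\delta_k}{k}\le\mathcal R_k\le C\min\Big\{\delta_k,\frac1k\Big\},
\qquad \mathcal R_k^{\rm RH}\le C\delta_k.
$$
Consequently:

1. If $\rho=0$, then $\mathcal R_k=0$ for $k\ge\max\{d,1\}$.
2. If $0<\rho<1$, then $\lim_k\mathcal R_k^{1/k}=\rho$.
3. If $\rho=1$, then $\mathcal R_k=\Theta(1/k)$.

*Proof.* See Appendix B.

For an aperiodic communicating kernel, $\bar P$ is primitive, so $\rho_0<1$. Lemma 1(2) then turns the structural condition of [1] into a statement about all controllers.

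**Corollary 1.** For an aperiodic communicating kernel, $\mathcal R_k=o(1/k)$ if and only if $\bar\rho<\gamma$.

The same construction gives a converse for policy identification. Consider infinite reward sequences in $[0,1]$, with the discounted recursion $Q_t(s,a)=r_t(s,a)+\gamma p_{sa}V_{t+1}$. Let $K_{\rm id}(\Delta)$ be the least $k$ such that $r_0,\dots,r_k$ suffice to choose an optimal time-zero policy whenever all nonzero time-zero gaps are at least $\Delta$.

**Proposition 1 (Identification horizon).** For every kernel with $\rho>0$ and every $\gamma\in(0,1)$,
$$
K_{\rm id}(\Delta)=(1+o(1))\frac{\log(1/\Delta)}{\log(1/(\gamma\rho))}\qquad(\Delta\to0).
$$

*Proof.* See Appendix B.

For the kernels of Lemma 1(3), $\gamma\rho=\bar\rho$. The identification rate in [1] is then the best possible for time-varying rewards.

## 6 Improving on the receding horizon

The upper and lower bounds in the exponential regime differ by a factor $k$. The main theorem shows that a power of $k$ can always be saved.

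**Theorem 2 (Polynomial saving).** Let the kernel be communicating, with $0<\rho<1$. For every $k\ge2$, a deterministic controller achieves
$$
\mathcal R_k\le C\,\delta_k\Big(\frac{\log k}{k}\Big)^{1/d}.
$$

The proof rests on a compression property. A sublinear number of bits about the future, together with the moving forecast, determines nearly optimal actions throughout a long block.

**Lemma 3 (Short labels).** Under the assumptions of Theorem 2, for every sufficiently large $k$ there is a block length $K\le k$ with the following property. For each $T$ and each block of $K$ consecutive times, one can assign to every reward sequence a label from a set $\Lambda$ such that:

1. $\log|\Lambda|\le CK(\log k/k)^{1/d}$.
2. If $t$ lies in the block, and $r,r'$ have the same label and agree through time $t+k$, then $\Delta_t(s,\pi'_t(s))\le\rho^k/k$ for all $s$.

*Proofs of Lemma 3 and Theorem 2.* See Appendix C.

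A label records optimal actions and near-ties on a few short windows. The windows are chosen by a recursion of depth $d$. At each level, either a short window already measures every error direction that matters, or one more direction passes through it unmeasured. The controller does not know the true label, so it takes a vote among the labels consistent with its forecast.

The receding horizon obtains no such saving.

**Theorem 3 (Receding horizon).** If the kernel is positive and nondefective, and $\rho>0$, then $\mathcal R_k^{\rm RH}=\Theta(\rho^k)$, for every tie-breaking rule.

*Proof.* See Appendix D.

Combining Theorems 2 and 3 with Lemma 1(3) gives the separation.

**Corollary 2.** For almost every kernel with $n\ge2$ states and at least two actions,
$$
c\Big(\frac{k}{\log k}\Big)^{1/(n-1)}\le\frac{\mathcal R_k^{\rm RH}}{\mathcal R_k}\le Ck\qquad(k\ge2).
$$

For these kernels, the receding horizon needs $\Theta(\log k)$ additional forecast steps to match the optimal controller.

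## 7 Examples

Fix $d\ge1$ and $0<\rho<1/(d+2)$. Take states $0,\dots,d+1$ and actions $-d,\dots,d$. Let $\nu$ be the uniform row vector and let $\mathbf e_j$ be the coordinate vectors. Set
$$
p_{0a}=\nu,\qquad p_{i,0}=\nu,\qquad p_{i,\pm j}=\nu\pm\rho(\mathbf e_j-\mathbf e_0)^\top
\qquad(i\ge1,\ 1\le j\le d).
$$

**Theorem 4 (Sharpness).** This kernel is positive and nondefective, and its projected family has dimension $d$ and JSR $\rho$. For all large $k$,
$$
c\,\rho^kk^{-1/d}\le\mathcal R_k\le C\rho^k(\log k/k)^{1/d}.
$$
If $d=1$, then $\mathcal R_k=\Theta(\rho^k\log k/k)$.

*Proof.* See Appendix E.

## 8 Conclusion

The projected JSR is the exact exponent of the value of lookahead in a communicating MDP. The receding horizon attains this exponent, but for almost every kernel it misses the minimax regret by a polynomial factor. The best general saving is governed by the dimension of the projected system. Two questions remain open: the exact polynomial factor for an individual kernel, and whether the saving can be achieved in polynomial time.

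## Appendix A. Auxiliary proofs

### A.1 Proof of Lemma 1

*Part 1.* Suppose the maximum is zero. Since $DB_{\sigma_j}\cdots B_{\sigma_1}w=DP_{\sigma_j}\cdots P_{\sigma_1}w$, induction gives $P_{\sigma_j}\cdots P_{\sigma_1}w=\bar P^jw$ for $j<n$. Hence $w\in\mathcal N\cap W=\{0\}$. The maximum is therefore a norm on $W$ for each of the finitely many policy sequences.

*Part 2.* Let $\mathsf P$ stack the rows $p_{sa}$, and let $\mathsf S_\pi$ select the coordinates $(s,\pi(s))$. The matrices of [1] are $\gamma\mathsf P\mathsf S_\pi$, whereas $P_\pi=\mathsf S_\pi\mathsf P$. Both factors map constants to constants. A product of length $k+1$ in either order contains a product of length $k$ in the other order. Thus $\bar\rho/\gamma$ is the JSR of the $P_\pi$ modulo constants.

These maps are block triangular, with diagonal blocks $B_\pi$ and the common map induced by $\bar P$ on $\mathcal N/\operatorname{span}(\mathbf 1)$. The JSR of a block-triangular family is the largest JSR of its diagonal blocks [12].

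*Part 3.* Almost every kernel is positive and has $\operatorname{rank}D=n-1$, so that $\mathcal N=\operatorname{span}(\mathbf 1)$. Every $P_\pi$ then contracts oscillation by the factor $1-p_{\min}$, so $\rho<1$.

The matrices of two different constant policies are independent parameters. The map from matrices with unit row sums to their projections on $\mathbf 1^\perp$ is affine and onto. Almost every pair of square matrices is invertible and generates the full matrix algebra. Indeed, each property fails only on an algebraic set, and a diagonal matrix with distinct entries and the all-ones matrix generate the algebra. Invertibility gives $\rho>0$, and the absence of a common invariant subspace gives nondefectiveness. ∎

### A.2 Proof of Lemma 2

*Part 1.* This is the argument of [1]. Put $e_u=V'_u-V_u$. Then $e_u(s)$ lies between the smallest and the largest of the numbers $p_{sa}e_{u+1}$, so it is a convex combination of them.

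*Part 2.* Choose a multiple $L$ of the period and $\varepsilon_0>0$ such that
$$
\bar P^L(s,s')\ge\varepsilon_0\quad\text{whenever $s,s'$ lie in the same cyclic class.}\tag{1}
$$
Let $M_+$ and $M_-$ be the maximum and minimum of $V_{t+L}$ on a class. For $s$ in that class, comparison with uniformly random play gives the lower bound in
$$
\varepsilon_0M_++(1-\varepsilon_0)M_-\le V_t(s)\le L+M_+.
$$
Backward induction bounds the oscillation by $L/\varepsilon_0$. The vectors that are constant on each cyclic class form a $\bar P$-invariant subspace of $\ker D$, so they lie in $\mathcal N$. We may take $H=\sqrt nL/\varepsilon_0$.

*Part 3.* The first two parts give $\|\Pi e_{t+1}\|\le2H\delta_j$. Now use
$$
\Delta_t(s,a)=\max_b\{r_t(s,b)-r_t(s,a)+(p_{sb}-p_{sa})\Pi V_{t+1}\}
$$
and $\|p_{sb}-p_{sa}\|\le\sqrt2$. ∎

## Appendix B. Proofs for the exponent

### B.1 Proof of Theorem 1

**Upper bounds.** Apply Lemma 2(3) to $r$ and its truncation after time $t+k$. This gives $\mathcal R_k\le\mathcal R_k^{\rm RH}\le3H\delta_k$.

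Alternatively, divide time into blocks of length $k+1$ and maximize the expected reward within each block. The cyclic class at the end of a block does not depend on the actions. Ignoring the continuation value therefore costs at most $H$ per block, and $\mathcal R_k\le H/(k+1)$.

**Lower bound.** Assume $\delta_k>0$. Take a product and a unit vector $w$ attaining $\delta_k$, and apply Lemma 1(1) to the image. We obtain $j\in[k,k+n)$, deterministic policies $\sigma_1,\dots,\sigma_j$, a state $s$, and actions $a,b$ such that
$$
|(p_{sa}-p_{sb})P_{\sigma_1}\cdots P_{\sigma_j}w|\ge c_0\delta_k.\tag{2}
$$

By (1) and dynamic programming, some sequence of $L$ deterministic policies ends in $s$ with probability at least $\varepsilon_0$ from every state in the class of $s$. Its product contracts oscillation on that class by $1-\varepsilon_0$. Repeat it a fixed number of times, so that the contraction factor is at most $1/4$. Call the result the *steering phase*.

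Start at $s$, and divide time into episodes of equal length $k+O(1)$, a multiple of the period. Leftover times receive zero reward. An episode consists of the following, in order:

1. the steering phase;
2. a decision time $t$, at which action $a$ is prescribed in state $s$;
3. $j$ times with prescribed policies $\sigma_1,\dots,\sigma_j$;
4. a signal time $t+j+1$, followed by any necessary padding.

Prescribe an arbitrary action wherever none has been specified. Prescribed actions earn $3/4$ and other actions earn $1/4$, with two modifications. Let $\eta=1/32$.

- At the signal time, add $\eta\xi w(s')$ to every reward in each state $s'$. Here $\xi$ is a fair sign, drawn independently for each episode.
- At the decision time, set $r_t(s,b)=3/4+\beta$, where $\beta=\mathbb E[(p_{sa}-p_{sb})V_{t+1}]$.

The offsets $\beta$ are defined backward over the episodes. They are deterministic.

We bound oscillations on the cyclic class occupied at each time, by backward induction. Suppose the oscillation is at most $2\eta$ at the start of the next episode. While it is at most $8\eta=1/4$, every action with base reward $1/4$ has gap at least $1/4$, and an ordinary step does not increase it.

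The signal raises the bound to $4\eta$, so $|\beta|\le4\eta$. The decision step raises it to at most $8\eta$. The steering phase reduces it to $2\eta$ again. This closes the induction and also shows that all rewards lie in $[0,1]$.

Put $X=Q_t(s,a)-Q_t(s,b)$. Then $\mathbb EX=0$ and $|X|\le1/4$. By (2), flipping the current sign changes $X$ by at least $2\eta c_0\delta_k$. Hence $\mathbb E|X|\ge\eta c_0\delta_k$.

The variable $X$ depends only on signs that are invisible at time $t$, so it is independent of $(s_t,a_t)$. Every action at $(t,s)$ thus has expected gap at least $\frac12\mathbb E|X|$.

Let $E$ be the event that the controller deviates during the steering phase. Coupling with the prescribed play gives $\Pr(E)+\Pr(s_t=s)\ge\varepsilon_0$. A deviation costs at least $1/4$. The expected regret per episode is therefore at least $\frac12\varepsilon_0\eta c_0\delta_k$. Some choice of signs does at least as badly as the average, so $\mathcal R_k\ge c\delta_k/k$.

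The three regimes follow from Section 4.1. ∎

### B.2 Proof of Proposition 1

Constants here may also depend on $\gamma$. Discounted values lie in $[0,1/(1-\gamma)]$. As in Lemma 2, truncation after time $k$ changes the time-zero gaps by at most $C\gamma^k\delta_k$. Lookahead $k$ suffices once this is less than $\Delta$.

Conversely, (2) holds without the communicating assumption. Use a single episode from B.1, with no steering phase, decision time zero, $\beta=0$, and zero rewards after the signal. The two signs give sequences that agree through time $k$ but have different unique optimal actions at $s$. Their nonzero time-zero gaps are all at least $\min\{1/4,c\gamma^k\delta_k\}$. Lookahead $k$ fails for any smaller $\Delta$. The claim follows from $\delta_k^{1/k}\to\rho$. ∎

## Appendix C. Proofs for the polynomial saving

### C.1 Proof of Lemma 3

**Parameters.** Put $\Gamma=k^d$. By Section 4.1, for large $k$,
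$$
\Gamma\ge\max\{k,\ \sqrt n,\ d+\sqrt2/\rho\},\qquad
\max\{1,2H\}\,\delta_j\rho^{-j}\le\Gamma\quad(0\le j\le k+1).
$$
Put $\theta=\Gamma^{-2d-7}$. Let $\ell$ be the least integer with $\varepsilon:=\rho^\ell\le\theta^{d+1}$, so that $\ell=\Theta(\log k)$. Set
$$
m=\lfloor(k/\ell)^{1/d}\rfloor,\qquad K=\ell m^d\le k.
$$
Split the block into $m$ equal windows, and continue recursively to depth $d$. A window $I=[u_I,v_I)$ at depth $i$ has length $|I|=\ell m^{d-i}$.

**Measurements.** Fix $r$. Define
$$
A_u=\rho^{-1}B_{\pi_u},\qquad \Phi(u,v)=A_u\cdots A_{v-1},\qquad \Phi(v,v)=\mathrm{Id}.
$$
All these products within the block have norm at most $\Gamma$. For a triple $\alpha=(u,s,a)$, let
$$
g_\alpha=\rho^{-1}(p_{sa}-p_{s\pi_u(s)}),
$$
viewed as a linear form on $W$. Then $d+\|g_\alpha\|\le\Gamma$. For each window, define
$$
\begin{aligned}
F_I&=\{(u,s,a):u\in I,\ \Delta_u(s,a)\le\rho^{k+1-2|I|}\},\\
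E_I&=\{x\in W:\|x\|\le1,\ |g_\alpha\Phi(u+1,v_I)x|\le\varepsilon\text{ for all }\alpha=(u,s,a)\in F_I\},\\
X_I&=\Phi(u_I,v_I)E_I.
\end{aligned}
$$
Thus $F_I$ lists the near-ties, and $X_I$ consists of the errors that cross $I$ without being detected by them. If $J\subset I$, then $F_J\subset F_I$. Let $\operatorname{vol}_i(I)$ be the largest volume spanned by $i$ vectors of $X_I$.

**The label.** Declare the whole block *active*. For an active window $I$ at depth $i<d$, *mark* its latest child $J$ with $\operatorname{vol}_{i+1}(J)<\theta^{i+1}$, if there is one. Declare the children later than $J$ active. If no child is marked, declare all children active. Every active window at depth $i$ then satisfies
$$
\operatorname{vol}_i(I)\ge\theta^i.\tag{3}
$$

The label lists the marked windows. For each marked $J$, it also records $F_J$ and the policies $\pi_u$ at all times $u\in[u_J-3|J|,v_J)$ in the block.

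Each window has at most one marked child, and $\log m=O(\ell)$. The number of bits in the label is thus
$$
O\Big(\sum_{i<d}m^i\cdot\ell m^{d-i-1}\Big)=O(K/m).
$$
This proves part 1. We prove part 2 in four steps.

**Step 1: a marked child controls the earlier measurements.** Let $I$ be active at depth $i<d$, with marked child $J$. We claim that
$$
|g_\alpha\Phi(u+1,u_J)y|\le\Gamma^{2d}\theta
\qquad\big(y\in X_J,\ \alpha=(u,s,a)\in F_I,\ u<u_J\big).\tag{4}
$$

Choose $x_1,\dots,x_i\in E_I$ whose images witness (3), and put $y_j=\Phi(u_J,v_I)x_j$. Then
$$
\|y_j\|\le\Gamma,\qquad \|y_1\wedge\dots\wedge y_i\|\ge\theta^i\Gamma^{-i}.
$$
Since $F_J\subset F_I$, we have $\Gamma^{-1}\Phi(v_J,v_I)x_j\in E_J$, and hence $y_j/\Gamma\in X_J$. Because $J$ is marked, every $y\in X_J$ satisfies
$$
\|y\wedge y_1\wedge\dots\wedge y_i\|\le\Gamma^i\theta^{i+1}.
$$

Write $y=\sum_jc_jy_j+y^\perp$, with $y^\perp$ orthogonal to all $y_j$. Dividing the volumes gives $\|y^\perp\|\le\Gamma^{2i}\theta$. Cramer's rule and $\|y\|\le\Gamma$ give $|c_j|\le\Gamma^{2i}\theta^{-i}$. Also, $|g_\alpha\Phi(u+1,u_J)y_j|\le\varepsilon$, because $x_j\in E_I$. The left side of (4) is therefore at most
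$$
i\Gamma^{2i}\theta^{-i}\varepsilon+\|g_\alpha\|\Gamma^{2i+1}\theta\le\Gamma^{2d}\theta.
$$

There is a similar bound when $I$ is active at depth $d$. By (3), $E_I$ then contains a basis of $W$ with volume at least $\theta^d\Gamma^{-d}$. A vector of norm at most one has coefficients at most $\Gamma^d\theta^{-d}$ in this basis. Hence
$$
|g_\alpha\Phi(u+1,v_I)y|\le d\Gamma^d\theta\le\Gamma^{2d}\theta
\qquad\big(\|y\|\le1,\ \alpha=(u,s,a)\in F_I\big).\tag{5}
$$

**Step 2: the normalized error.** Let $r'$ have the same label as $r$ and agree with it through time $t+k$. For $t\le u\le t+k+1$, put
$$
z_u=\rho^{u-t-k-1}\Pi(V'_u-V_u),\qquad
\widetilde\Delta_{(u,s,a)}=\rho^{u-t-k-1}\Delta_u(s,a).
$$
Lemma 2 gives $\|z_u\|\le\Gamma$. Subtracting the Bellman equations gives $z_u=N_u(z_{u+1})$ for $t\le u\le t+k$, where
$$
N_u(z)=A_uz+\Pi f_u(z),\qquad
f_u(z)(s)=\max_a\{g_{(u,s,a)}z-\widetilde\Delta_{(u,s,a)}\}\ge0.
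$$
As in Lemma 2(1), for any $z,\hat z\in W$ we have $N_u(z)-N_u(\hat z)=\rho^{-1}B_\mu(z-\hat z)$ for some stochastic policy $\mu$. Every composition of at most $k$ of these maps is therefore $\Gamma$-Lipschitz.

**Step 3: using the label.** Let $I$ be the deepest active window containing $t$, and put $\zeta=\Gamma^{2d+1}\theta$. We show that either $\pi'_t=\pi_t$, which proves the claim, or there is $v\in(t,v_I]$ with
$$
|g_\alpha\Phi(u+1,v)z_v|\le\zeta
\qquad\big(\alpha=(u,s,a)\in F_I,\ t\le u<v\big).\tag{6}
$$

If $I$ has depth $d$, take $v=v_I$ and apply (5) to $z_v/\Gamma$. Otherwise $I$ has a marked child $J$ with $t<v_J$. If $t\ge u_J-3|J|$, then the label gives $\pi'_t=\pi_t$.

It remains to treat $t<u_J-3|J|$. The two sequences have the same greedy policies on $J$, so $z_u=A_uz_{u+1}$ there. For $\alpha=(u,s,a)\in F_J$, both $\Delta_u(s,a)$ and $\Delta'_u(s,a)$ lie in $[0,\rho^{k+1-2|J|}]$. Hence
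$$
|g_\alpha z_{u+1}|=\rho^{u-t-k-1}|\Delta_u(s,a)-\Delta'_u(s,a)|
\le\rho^{u-t-2|J|}\le\rho^{|J|}\le\varepsilon.
$$
Thus $z_{v_J}/\Gamma\in E_J$ and $z_{u_J}/\Gamma\in X_J$. Now (4) gives (6) with $v=u_J$.

**Step 4: removing the nonlinearity.** Put $\hat z_u=\Phi(u,v)z_v$. If $t\le u<v$ and $\alpha=(u,s,a)\notin F_I$, then
$$
\widetilde\Delta_\alpha>\rho^{u-t-2|I|}\ge\rho^{-|I|}\ge\varepsilon^{-1}\ge\Gamma^3\ge|g_\alpha\hat z_{u+1}|.\tag{7}
$$
Together with (6), this gives $0\le f_u(\hat z_{u+1})\le\zeta$ in every coordinate. Hence $\|N_u(\hat z_{u+1})-\hat z_u\|\le\sqrt n\,\zeta$. Telescoping with the Lipschitz bound from Step 2 yields
$$
\|z_{t+1}-\hat z_{t+1}\|\le k\Gamma\sqrt n\,\zeta\le\Gamma^3\zeta.
$$

Finally, let $\alpha=(t,s,\pi'_t(s))$. Optimality for $r'$ gives $\widetilde\Delta_\alpha\le g_\alpha z_{t+1}\le\Gamma^2$. By (7), $\alpha\in F_I$. Applying (6) once more,
$$
\widetilde\Delta_\alpha\le g_\alpha z_{t+1}\le\zeta+\Gamma^4\zeta\le\Gamma^{2d+6}\theta=\Gamma^{-1}.
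$$
Therefore $\Delta_t(s,\pi'_t(s))\le\rho^{k+1}/\Gamma\le\rho^k/k$. ∎

### C.2 Proof of Theorem 2

Bounded values of $k$ are covered by Theorem 1. For large $k$, partition time into blocks of length $K$ and treat each block separately.

Fix a block. For every time $t$, including later times outside the block, let $\Lambda_t$ be the set of this block's labels attained by sequences that agree with $r$ through $t+k$. These sets decrease with $t$ and always contain the true label.

At a time $t$ in the block, choose one such sequence for each label in $\Lambda_t$, by a fixed rule depending only on the observed rewards. Each label votes for the greedy action of its sequence at $(t,s_t)$. The controller plays an action $a_t$ with the most votes.

Let $j_t\in\{0,1,\dots,\infty\}$ be the supremum of those $j$ for which some label voting for $a_t$ belongs to $\Lambda_{t+j}$. For such a $j$, that label has a sequence $r''$ agreeing with $r$ through $t+j+k$. Apply Lemma 3 to $r''$ and the sequence that cast the vote. It gives $\Delta''_t(s_t,a_t)\le\rho^k/k$. By Lemma 2(3),
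$$
\Delta_t(s_t,a_t)\le\rho^k/k+3H\delta_{k+j_t},\qquad \delta_\infty:=0.
$$

If $j_t=j<\infty$, then $|\Lambda_{t+j+1}|\le(1-1/|\mathcal A|)|\Lambda_t|$. Each residue class modulo $j+1$ thus contains at most $|\mathcal A|\ln|\Lambda|$ such times. Along every trajectory, the gaps in the block sum to at most
$$
K\frac{\rho^k}{k}+3H|\mathcal A|\ln|\Lambda|\sum_{j\ge0}(j+1)\delta_{k+j}.
$$
Since $\delta_{k+j}\le\delta_k\delta_j$ and $\rho<1$, the series is $O(\delta_k)$. Divide by $K$, and use Lemma 3(1) and $\rho^k\le\delta_k$. ∎

## Appendix D. Proof of Theorem 3

The upper bound follows from Theorem 1. Positivity gives $\rho<1$. Choose $C_1\ge1$ with $\delta_j\le C_1\rho^j$ for all $j$.

Since $\delta_T\ge\rho^T$, there are deterministic policies $\sigma_0,\dots,\sigma_{T-1}$ and vectors $w_u\in W$ with
$$
w_u=\rho^{-1}B_{\sigma_u}w_{u+1},\qquad\|w_T\|=1,\qquad\|w_0\|\ge1.
$$
Then $C_1^{-1}\le\|w_u\|\le C_1$ for all $u$. By Lemma 1(1), any $n$ consecutive times include a time $u$ with a state $x_u$ and an action $b_u$ such that
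$$
|(p_{x_u\sigma_u(x_u)}-p_{x_ub_u})w_{u+1}|\ge c_1:=c_0/(2C_1).
$$
In particular, $c_1\le\sqrt2C_1$. After negating all $w_u$ if necessary, the expression is at least $c_1$ without the absolute value on a set $\mathcal U$ of at least $\frac12\lfloor T/n\rfloor$ times.

Put
$$
\eta=\frac1{16C_1},\qquad g=\frac{\eta c_1\rho^k}{1+2C_1/(1-\rho)}.
$$
Let $G_u(s,\sigma_u(s))=0$, and let $G_u(s,a)=1/4$ for the other actions. For $u\in\mathcal U$, change two entries to $G_u(x_u,b_u)=0$ and $G_u(x_u,\sigma_u(x_u))=g$. Set $h_u=-\eta w_u$ for $u<T$ and $h_T=0$. Define
$$
r_u(s,a)=\tfrac12+h_u(s)-p_{sa}h_{u+1}-G_u(s,a)\in[0,1].
$$
Backward induction gives $V_u=h_u+\frac{T-u}{2}\mathbf 1$ and $\Delta_u=G_u$.

Fix $t<T-k-1$. Let $r'$ be the truncation after $t+k$, and put $e_u=V'_u-V_u$. We prove, for $u=t+k,\dots,t$, that $\sigma_u$ is the unique greedy policy for $r'$.

We have $\Pi e_{t+k+1}=\eta w_{t+k+1}$. At every later time $v\le t+k$, the induction hypothesis gives $e_v=P_{\sigma_v}e_{v+1}-G_v(\cdot,\sigma_v(\cdot))$. Therefore
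$$
\|\Pi e_{u+1}-\eta\rho^{t+k-u}w_{u+1}\|\le gC_1/(1-\rho).
$$
Now $Q'_u(s,a)=V_u(s)+p_{sa}e_{u+1}-G_u(s,a)$. For $u\in\mathcal U$, the action $\sigma_u(x_u)$ thus beats $b_u$ by at least
$$
\eta c_1\rho^k-\sqrt2\,gC_1/(1-\rho)-g>0.
$$
In every state, $\sigma_u$ beats each action with $G_u=1/4$ by at least $1/4-\sqrt2\eta C_1-\eta c_1>0$. This completes the induction.

The receding horizon therefore plays $\sigma_t$ at every time $t<T-k-1$. For each such $t\in\mathcal U\setminus\{0\}$, it is in state $x_t$ with probability at least $p_{\min}$, and then it loses $g$. Hence $\mathcal R_k^{\rm RH}\ge p_{\min}g/(2n)=c\rho^k$. ∎

## Appendix E. Proof of Theorem 4

**The projected family.** The kernel is positive, and $\ker D=\{v:v(0)=\dots=v(d)\}$. Every $P_\pi$ maps this space to constant vectors, so it equals $\mathcal N$.

Use the quotient coordinates $v(j)-v(0)$ for $1\le j\le d$. Each $B_\pi$ is then $\rho$ times a matrix with at most one nonzero entry, equal to $\pm1$, in each row. One of the $B_\pi$ is $\rho\,\mathrm{Id}$. Thus $\delta_k=\Theta(\rho^k)$, and Theorem 2 gives the upper bounds.

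**Programming the Bellman recursion.** Call $x_t(j)=V_t(j)-V_t(0)$, for $1\le j\le d$, the *registers*. Give reward $1/2$ in state $0$. In each other state, *enable* some actions with rewards $1/2+\kappa$, where $|\kappa|\le1/8$, and give the remaining actions reward zero. While the registers lie in $[-1/8,1/8]$, these remaining actions have gap at least $1/8$.

Use episodes with local times $0,\dots,2k+1$, and give leftover times zero reward. Put $X_t=\rho^tx_t$. One backward step can perform any of the following operations in register $i$:

- *Reset.* Enable action $0$ with $\kappa=0$, giving $X_t(i)=0$.
- *Copy.* Enable action $j$, giving $X_t(i)=X_{t+1}(j)+\rho^t\kappa$.
- *Fold.* Enable actions $\pm j$, giving $X_t(i)=|X_{t+1}(j)|+\rho^t\kappa$.

State $d+1$ can *probe* register $j$ against a threshold $\vartheta$, by enabling $\pm j$ with $\kappa=\mp\rho^{-t}\vartheta$. Its optimal action then has the sign of $X_{t+1}(j)-\vartheta$. The opposite action has gap $2\rho^{-t}|X_{t+1}(j)-\vartheta|$.

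By default, each register copies itself and state $d+1$ enables action $0$, all with $\kappa=0$. At local time zero, all registers are reset. Different episodes therefore do not interact.

**Loading signs.** Put $\eta=1/16$, and draw independent fair signs $\xi_1,\dots,\xi_N$ in each episode. Given times $1\le t_1<\dots<t_N\le k$, use the offset $\kappa=\eta\xi_i$ in register $1$ at time $t_i+k+1$. Then
$$
X_{k+1}(1)=\sum_i\xi_i\beta_i,\qquad\beta_i=\eta\rho^{t_i+k+1}.
$$
Since $\rho<1/3$, the tail $\sum_{j\ge i}\xi_j\beta_j$ has sign $\xi_i$ and modulus at least $\beta_i/2$.

Suppose a probe at time $t_i$ tests this tail, up to a factor $\pm1$ determined by earlier signs. The sign $\xi_i$ is not yet visible, so the controller errs with conditional probability at least $1/2$. It is in state $d+1$ with probability at least $p_{\min}$. The probe therefore has expected cost at least
$$
\tfrac12p_{\min}\eta\rho^{k+1}.\tag{8}
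$$
In both constructions below, all registers and offsets have modulus at most $2\eta=1/8$.

**General $d$.** Put $\xi_0=1$ and $Y_i=\xi_i\sum_{j>i}\xi_j\beta_j$. Then $Y_0=X_{k+1}(1)$ and $Y_i=|Y_{i-1}|-\beta_i$. One fold thus turns $Y_{i-1}$ into $Y_i$.

Let $m=\lfloor(k/d)^{1/d}\rfloor$ and $N=m^{d-1}$. We define a procedure $\mathrm{Rev}(j)$. Given $Y_i$ in register $j$, it probes $Y_{i+m^{d-j}-1},\dots,Y_i$ in this order, and changes only registers above $j$.

- $\mathrm{Rev}(d)$ probes register $d$ against zero.
- For $j<d$, $\mathrm{Rev}(j)$ does the following for $q=m-1,\dots,0$: copy register $j$ to register $j+1$, fold the latter $qm^{d-j-1}$ times, and call $\mathrm{Rev}(j+1)$.

The running times satisfy $\tau_d=1$ and $\tau_j\le m^{d-j+1}+m\tau_{j+1}$. Hence $\tau_1\le dm^d\le k$.

Run $\mathrm{Rev}(1)$ backward from time $k$, and let $t_i$ be the time at which it probes $Y_{i-1}$. These times increase with $i$, and they depend on neither the signs nor the $\beta_i$. All fold offsets are therefore deterministic. By (8),
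$$
\mathcal R_k\ge c\rho^kN/k\ge c'\rho^kk^{-1/d}.
$$

**The logarithm for $d=1$.** Let $N=\lfloor\log_2(k+1)\rfloor$. View $1,\dots,2^N-1$ as a binary tree in which $t$ has children $2t$ and $2t+1$. Let the signs select a path through
$$
t_1=1,\qquad t_{i+1}=2t_i+(1+\xi_i)/2.
$$
Load the signs as before, and let the register copy itself during times $1,\dots,k$.

A node $t$ at level $i$ determines the signs and times on the path leading to it. At time $t$, probe the register against the corresponding value of $\sum_{j<i}\xi_j\beta_j$. These thresholds are deterministic.

At each node $t_i$ of the realized path, the probe tests the tail $\sum_{j\ge i}\xi_j\beta_j$. Conditional on $\xi_1,\dots,\xi_{i-1}$, the time $t_i$ is fixed and $\xi_i$ is an unseen fair sign. Thus (8) applies $N$ times per episode, and $\mathcal R_k\ge c\rho^k\log k/k$. ∎
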